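# EXACT EFFICIENCY BOUNDS FOR BIASED AND NEGATIVELY ASSOCIATED DATA

Claude

*Autonomous unpublished manuscript*

Abstract:

- We determine, constants included, how accurately a smooth real parameter can be estimated from a sample whose dependence is only known to be negative association. Fisher information is replaced by the squared norm of a monotone projection of the score. The semiparametric variance bound becomes the least value of $(\mathrm{sd}\,u+\mathrm{sd}\,v)^2$ over all influence functions $u-v$ with $u$ and $v$ nondecreasing. Hence the local minimax rate is $n^{-1/2}$ exactly when such an influence function exists, and the bound for independent data survives exactly when the efficient influence function is monotone. These results hold for every law on the line, and in every dimension under a connectedness condition that cannot be dropped. The lower bounds rest on a new construction of negatively associated laws. In the biased regression model, we obtain the exact local risk for the wavelet coefficients of a regression derivative, and we show that the roughness of the known weight enters the minimax exponent.

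Key-Words:

- *Negative association; biased data; local asymptotic minimax bound; isotonic projection; Jordan decomposition.*

AMS Subject Classification:

- 62G20, 60E15, 62B15, 62G08.

## 1. INTRODUCTION

Our starting point is the biased regression model. One observes $Z_i=(X_i,Y_i)$, $1\le i\le n$, with common law

$$P(dx,dy)=\frac{\omega(x,y)g(x,y)}{\mu}\,dx\,dy,\qquad (x,y)\in[0,1]\times\mathbb R. \tag{1.1}$$

Here $\omega$ is a known positive weight, $g$ is an unknown density with first marginal $h$, and $\mu$ is a normalizing constant. For a known function $\rho$, the object of interest is the derivative $r^{(d)}$ of

$$r(x)=\frac1{h(x)}\int\rho(y)g(x,y)\,dy. \tag{1.2}$$

For independent data, wavelet estimators of $r^{(d)}$ are studied in [2] and [5], and efficient estimation from biased samples in [4] and [3]. Kou and Chesneau [10] ask whether the results for $r^{(d)}$ carry over to negatively associated (NA) data. For density estimation, see [11], [12] and [19].

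Sums of a monotone function of NA variables obey the moment inequalities of the independent case [17], but wavelets are not monotone. Following [19], the authors of [10] therefore use the Jordan decomposition: they write each summand as a difference of two nondecreasing functions and bound the two sums separately. (The control of general functions by monotone ones goes back at least to Newman [13].) They assume that $\omega$, $h$ and $\rho$ are monotone, regard these assumptions as technical, and leave lower bounds open.

This raises a question that comes before any particular rate. Is the Jordan decomposition just a method of proof, or is it all that negative association provides? We prove that it is all, with constant one and against every estimator. For a law $P$ on $\mathbb R^D$, put

$$J(\varphi)=\inf\{\mathrm{sd}_P(u)+\mathrm{sd}_P(v):\ \varphi=u-v,\ u\text{ and }v\text{ nondecreasing}\}.$$

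Under a condition on $P$ that always holds when $D=1$, we obtain the following results.

1. The largest variance of $n^{-1/2}\sum_i\varphi(Z_i)$ over NA samples with marginal $P$ converges to $J(\varphi)^2$ (Theorem 5.1).
2. In a one-parameter model with score $s$, the least favourable NA samples carry information $\max\{\|\Pi s\|^2,\|\Pi(-s)\|^2\}$ per observation, where $\Pi$ is the isotonic projection (Theorems 4.1 and 5.2).
3. In a semiparametric model, the local asymptotic minimax risk of a differentiable parameter is the minimum of $J^2$ over its influence functions (Theorem 5.2).

For the model (1.1)-(1.2), it follows that no estimator satisfies the coefficient bound of [10, Lemma 4.1]. We also show that the shape of the weight matters. If $r^{(d)}$ is $\beta$-Hölder and $\omega$ is $\gamma$-Hölder, $0<\gamma<1$, the pointwise minimax rate for the worst such weight is $n^{-\gamma\beta/(2(\beta+d+\gamma))}$ (Theorem 6.2).

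The upper bounds are elementary. For the lower bounds, we must construct laws that satisfy every inequality in the definition of negative association, including those involving very rare events. No simple criterion of FKG type is available [14], and the set of NA laws is not convex [16]. Our construction hides part of the parameter in a Gaussian variable shared by all observations. This creates positive dependence, which we cancel by a negative feedback in a monotone direction. We know of no earlier exact efficiency bound for the class of NA samples.

Section 2 gives the assumptions and Section 3 introduces two dual norms. The least favourable samples are constructed in Section 4. Section 5 derives the efficiency bounds, Section 6 returns to biased regression, and Section 7 concludes.

## 2. ASSUMPTIONS ON THE MODEL

Euclidean spaces carry the coordinate-wise order, and all functions are Borel. We write $Pu=\int u\,dP$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$, and $L^2_0$ is its subspace of centered functions. The relation $a\lesssim b$ means that $a/b$ is bounded above, and $a\sim b$ means that $a\lesssim b\lesssim a$.

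**Definition 2.1.** ([1], [8]) Random vectors $Z_1,\dots,Z_n$ in $\mathbb R^D$ are NA if
$$\mathrm{Cov}\big(f(Z_i,i\in A),\,f^*(Z_i,i\in B)\big)\le0$$
for all disjoint $A,B\subset\{1,\dots,n\}$ and all bounded nondecreasing $f,f^*$. The set of NA joint laws whose $n$ marginals equal $P$ is denoted by $\mathcal N_n(P)$.

The dependence among the coordinates of a single $Z_i$ is unrestricted. It suffices to check the definition for complementary sets $A$ and $B$.

Call a Markov kernel *monotone* if it maps bounded nondecreasing functions to nondecreasing functions. Applying monotone kernels independently to the $Z_i$ preserves negative association, as one sees by conditioning on the original sample.

Our only structural assumption is that $P$ is connected with respect to the order, in the following sense.

**C**. There is a bounded $\ell_0\in L_0^2$ such that $P|u-Pu|\le\langle\ell_0,u\rangle$ for every bounded nondecreasing $u$.

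**Lemma 2.1.** *Condition C holds for:*

*(1) every product law, and in particular every law on $\mathbb R$;*

*(2) every law on $[0,1]\times\mathbb R$ with a bounded first marginal density and a joint density bounded away from zero on a strip $[0,1]\times[a,b]$, $a<b$;*

*(3) every law $wP$, where $P$ satisfies C and $w\sim1$.*

**Proof of Lemma 2.1:** Suppose that $Z^0,\dots,Z^m$ have laws at most $cP$, that $Z^0$ has law $P$ and is independent of $Z^m$, and that consecutive terms are almost surely comparable. Then
$$P|u-Pu|\le2\mathbb E|u(Z^0)-u(Z^m)|\le2\sum_{k=1}^m\mathbb E\big[u(Z^{k-1}\vee Z^k)-u(Z^{k-1}\wedge Z^k)\big].$$
The maxima and minima have laws at most $2cP$. Hence the right side equals $\langle\ell_0,u\rangle$ for a bounded centered $\ell_0$.

For (1), resample the coordinates one at a time. For (2), use $(X,Y),(X,Y'),(X',Y')$, where $(X',Y')$ is independent of $(X,Y)$ and uniform on the strip. For (3), replace $\ell_0$ by $2\|w\|_\infty\ell_0/w$. □

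A *regular path* with score $s$ is a family of laws $P_\theta\ll P$, defined for $\theta$ near $0$, such that $P_0=P$, the function $s\in L_0^2$ is bounded, and
$$\|dP_\theta/dP-1-\theta s\|_\infty=o(\theta).$$

For the model (1.1)-(1.2), we use the following conditions. They involve no monotonicity, and they imply C by Lemma 2.1.

**B1**. The functions $\omega$, $h$ and $\rho$ are known, $\omega\sim1$, $h\sim1$, and $\rho$ is bounded.

**B2**. The density $g$ is bounded away from zero on some strip $[0,1]\times[a,b]$, $a<b$.

## 3. JORDAN NORM AND ISOTONIC PROJECTION

Let $\mathcal M$ be the set of elements of $L_0^2$ that have a nondecreasing version with values in $[-\infty,\infty]$. This convex cone is closed: take the upper limit along an almost everywhere convergent subsequence. By truncation, its bounded elements are dense in it. The projection $\Pi$ onto $\mathcal M$ satisfies
$$\langle\Pi s-s,u\rangle\ge0\quad(u\in\mathcal M),\qquad\langle\Pi s-s,\Pi s\rangle=0. \tag{3.1}$$

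If $s\in L^2_0$ is bounded, so is $\Pi s$. Indeed, $\Pi s$ is also the projection of $s$ onto $\mathcal M+\mathbb R$, and truncating it at $\pm\|s\|_\infty$ does not increase its distance to $s$.

For $\varphi,s\in L_0^2$, define
$$J(\varphi)=\inf\{\|u\|+\|v\|:\ \varphi=u-v,\ u,v\in\mathcal M\},\qquad\inf\varnothing=\infty,$$
$$N(s)=\sup\{|\langle s,u\rangle|:\ u\in\mathcal M,\ \|u\|\le1\}=\max\{\|\Pi s\|,\|\Pi(-s)\|\}.$$
The last equality follows from (3.1). When $J(\varphi)$ is finite, the infimum is attained by weak compactness. For an uncentered $\varphi$, put $J(\varphi)=J(\varphi-P\varphi)$.

**Lemma 3.1.** *For every linear subspace $\mathcal T\subset L_0^2$ and every $\varphi\in L_0^2$,*
$$\sup\{\langle\varphi,s\rangle:\ s\in\mathcal T,\ N(s)\le1\}=\min\{J(\varphi'):\ \varphi'\in\varphi+\mathcal T^\perp\}.$$

**Proof of Lemma 3.1:** The set $\mathcal B=\{u-v:u,v\in\mathcal M,\ \|u\|+\|v\|\le1\}$ is convex and weakly compact, and its support function is $N$. This gives the inequality $\le$.

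Suppose that the supremum is $c<\infty$. If $\varphi$ lay outside the closed convex set $c\mathcal B+\mathcal T^\perp$, separation would give $s\in\overline{\mathcal T}$ with $\langle\varphi,s\rangle>cN(s)$. Since $N$ is continuous, $s$ could be taken in $\mathcal T$. This contradicts the definition of $c$. □

**Lemma 3.2.** *Under every $\mathbb Q\in\mathcal N_n(P)$, we have $\mathrm{Var}\sum_i\varphi(Z_i)\le nJ(\varphi)^2$.*

**Proof of Lemma 3.2:** For $u\in\mathcal M$, the variables $u(Z_i)$ are nonpositively correlated. Their sum therefore has standard deviation at most $\sqrt n\|u\|$. Apply the triangle inequality to $\varphi-P\varphi=u-v$. □

## 4. LEAST FAVOURABLE NEGATIVELY ASSOCIATED SAMPLES

In this section, $A$ and $B$ are complementary nonempty sets of indices, and $f$ and $f^*$ are bounded nondecreasing functions of the corresponding observations. We write $\iota=\sqrt{-1}$.

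The first lemma produces negative dependence through an imaginary Gaussian shift. Its proof uses the monomer-dimer recursion of Heilmann and Lieb [7].

**Lemma 4.1.** *Let $\lambda$ be a signed measure of total mass zero. Let $K_i$, $i\in E\subset\{1,\dots,n\}$, be probability measures with*
$$|\lambda|\le K_i/(2\sqrt n). \tag{4.1}$$
*If the $\zeta_i$ are jointly Gaussian and each is standard normal, then*
$$\nu=\mathbb E\bigotimes_{i\in E}(K_i+\iota\zeta_i\lambda)$$
*is a probability measure. If $\nu'$ is obtained in the same way from measures $K_i'$ satisfying (4.1) and $e^{-\theta}K_i\le K_i'\le e^\theta K_i$, then $\nu'\le e^{2n\theta}\nu$.*

**Proof of Lemma 4.1:** Put $a_i=d\lambda/dK_i$, so that $|a_i|\le1/(2\sqrt n)$. The measure $\nu$ has total mass one, and its density with respect to $\bigotimes K_i$ is $m_E=\mathbb E\prod_{i\in E}(1+\iota\zeta_ia_i)$. Gaussian integration by parts gives, for $i\in E$,
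$$m_E=m_{E\setminus i}-\sum_{j\in E\setminus i}\mathbb E(\zeta_i\zeta_j)\,a_ia_j\,m_{E\setminus\{i,j\}}.$$
It follows by induction on $|E|$ that $m_E$ is real and
$$m_E\ge\tfrac12m_{E\setminus i}>0. \tag{4.2}$$
Indeed, by the induction hypothesis, the sum has modulus at most $n\cdot(4n)^{-1}\cdot2m_{E\setminus i}$.

Now let $k_i=dK_i'/dK_i$ and $m(\tau)=\mathbb E\prod_i(k_i^\tau+\iota\zeta_ia_i)$ for $0\le\tau\le1$. The numbers $|a_i|/k_i^\tau$ are still at most $1/(2\sqrt n)$. Applying (4.2) to them gives $|(\ln m)'|\le2\sum_i|\ln k_i|\le2n\theta$. Since $m(0)$ and $m(1)$ are the densities of $\nu$ and $\nu'$, the second assertion follows. □

The next lemma shows that this negative dependence can absorb a shared random perturbation. We use Gaussian interpolation, as in the classical results on association of normal vectors ([15], [8]).

**Lemma 4.2.** *Let $K_i^z$, $z\in\mathbb R^m$, $1\le i\le n$, be probability measures satisfying (4.1). Assume that they are continuously differentiable in $z$ with bounded derivatives, in total variation, and that*
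$$|\nabla_zK_i^z(u)|\le\lambda(u)\quad\text{for every bounded nondecreasing }u. \tag{4.3}$$
*Let $G$ be Gaussian with identity covariance and any mean, and let $\zeta$ be an independent standard normal variable. Then*
$$\mathbb E\bigotimes_{i=1}^n(K_i^G+\iota\zeta\lambda)$$
*is an NA probability measure with marginals $\mathbb EK_i^G$.*

**Proof of Lemma 4.2:** Positivity follows from Lemma 4.1, conditionally on $G$. The marginals are as stated because each factor has total mass one.

Let $(G^*,\zeta^*)$ be a copy of $(G,\zeta)$, jointly Gaussian with it, with cross-covariance $\tau$ times the identity. Put
$$\Phi(\tau)=\mathbb E\Big[\int f\,d\bigotimes_{i\in A}(K_i^G+\iota\zeta\lambda)\ \int f^*\,d\bigotimes_{j\in B}(K_j^{G^*}+\iota\zeta^*\lambda)\Big].$$
The covariance of $f$ and $f^*$ is $\Phi(1)-\Phi(0)$. Write $f_i$ for $f$ viewed as a function of its $i$th argument, and define $f_j^*$ likewise. The Gaussian interpolation formula gives
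$$\Phi'(\tau)=\sum_{i\in A,\,j\in B}\mathbb E\int\Big[\nabla K_i^G(f_i)\cdot\nabla K_j^{G^*}(f_j^*)-\lambda(f_i)\lambda(f_j^*)\Big]d\nu_{ij}.$$
Here $\nu_{ij}$ is the product of the other $n-2$ factors, averaged over $(\zeta,\zeta^*)$. This measure is positive by Lemma 4.1, and the bracket is nonpositive by (4.3). □

Lemma 4.2 is enough for rates, but (4.1) loses a constant factor. To reach the exact constant we add a feedback.

Fix $0<\varepsilon<1/3$ and bounded centered functions $\alpha_1,\alpha_2$, and put $\ell=\alpha_1+\alpha_2$. Assume that, for every bounded nondecreasing $u$,
$$\langle\alpha_1,u\rangle\ge0,\qquad\langle\alpha_2,u\rangle\ge0,\qquad P|u-Pu|\le C_0\langle\ell,u\rangle,\qquad\|\ell\|=1. \tag{4.4}$$
Let $L=\ln n$ and $\chi(x)=L\tanh(x/L)$. For $n\ge3$,
$$|\chi|\le L,\qquad0<\chi'\le1,\qquad|(\ln\chi')'|\le2,\qquad|\chi(x)-x|\le|x|^3/L^2. \tag{4.5}$$
For $y\in\mathbb R^D$ and $w\in\mathbb R^2$, define
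$$K_{y,w}=(1-\varepsilon)\delta_y+\Big[\varepsilon+\frac{\chi(w_1)\alpha_1+\chi(w_2)\alpha_2}{\sqrt n}\Big]P,\qquad\lambda=\frac{\eta\,\ell P}{\sqrt n},\qquad\eta=\frac{\varepsilon}{4\|\ell\|_\infty}.$$

For large $n$ we have $K_{y,w}\ge\varepsilon P/2$, which gives (4.1). By (4.4) and (4.5), the family $z\mapsto K_{y,w+\eta z}$ satisfies (4.3). Thus, with $G$ standard normal in $\mathbb R^2$,
$$\mathbb K_{\mathbf y,w}=\mathbb E\bigotimes_{i=1}^n(K_{y_i,w+\eta G}+\iota\zeta\lambda) \tag{4.6}$$
is an NA law for every $\mathbf y=(y_1,\dots,y_n)$ and every $w$.

**Lemma 4.3.** *Let $U_1,\dots,U_n$ be independent with a law $R$ such that $R\ell=0$ and $\|dR/dP-1\|_\infty\le C_1n^{-1/2}$. Let $\xi$ be an independent normal variable with variance $1-3\varepsilon$ and any mean. Put*
$$S=n^{-1/2}\sum_i\ell(U_i),\qquad W=(-S+\xi,\,-S-\xi).$$
*Then $\mathbb E\,\mathbb K_{U,W}$ is NA for all $n\ge n_0$, where $n_0$ depends only on $\alpha_1,\alpha_2,\varepsilon,C_0,C_1$.*

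**Proof of Lemma 4.3:** All constants and all terms $o(1)$ below depend only on the listed quantities. In particular, they are uniform in $A$, $f$, $f^*$ and in all arguments of the functions involved.

Put $F(\mathbf y,w)=\mathbb K_{\mathbf y,w}(f)$ and $F^*(\mathbf y,w)=\mathbb K_{\mathbf y,w}(f^*)$. These depend on $\mathbf y$ only through $y_A$ and $y_B$, respectively. Since (4.6) is NA, it suffices to prove that
$$\mathrm{Cov}\big(F(U,W),F^*(U,W)\big)\le0. \tag{4.7}$$
Write $\partial_\pm=\partial_{w_1}\pm\partial_{w_2}$.

- Derivatives of $F$.

For $i\in A$ and $v\in\mathbb R^2$, let $f_i^0(x;v)$ be the integral of $f$, with its $i$th argument fixed at $x$, against
$$\nu_v=\mathbb E\bigotimes_{j\in A\setminus i}(K_{y_j,v}+\iota\zeta\lambda).$$
By Lemma 4.1, it is nondecreasing in $x$. Suppressing the dependence on $y_{A\setminus i}$, put
$$f_i(x;w)=\mathbb Ef_i^0(x;w+\eta G),\qquad\widetilde f_i=f_i-Rf_i,\qquad b_i(w)=\langle\ell,f_i(\cdot\,;w)\rangle.$$
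The point $y_i$ enters (4.6) only through $(1-\varepsilon)\delta_{y_i}$. Hence
$$F=\overline F_i(w)+(1-\varepsilon)\widetilde f_i(y_i;w), \tag{4.8}$$
where $\overline F_i$ is the average of $F$ over $y_i$ under $R$. Differentiating (4.6) gives
$$\partial_{w_k}F=n^{-1/2}\sum_{i\in A}\mathbb E\big[\chi'(w_k+\eta G_k)\,\langle\alpha_k,f_i^0(\cdot\,;w+\eta G)\rangle\big].$$
All these terms are nonnegative, and $\chi'\le1$. Therefore
$$|\partial_-F|\le\partial_+F\le n^{-1/2}\sum_{i\in A}b_i(w). \tag{4.9}$$

- Stability under small shifts of $w$.

For all $v,v'$, we have $K_{y,v}\le e^{CL/\sqrt n}K_{y,v'}$. Lemma 4.1 then gives $\nu_v\le e^{CL\sqrt n}\nu_{v'}$. Let $\Psi(v)$ be either $\chi'(v_k)\langle\alpha_k,f_i^0(\cdot\,;v)\rangle$ or $\langle\ell,f_i^0(\cdot\,;v)\rangle$. By (4.4), each inner product is the integral against $\nu_v$ of a nonnegative function that does not depend on $v$. Together with (4.5), this yields
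$$0\le\Psi(v)\le e^{CL\sqrt n+2|v-v'|}\Psi(v'). \tag{4.10}$$

Consider shifts $a\in\mathbb R^2$ with $|a|\le2\|\ell\|_\infty n^{-1/2}$. The likelihood ratio of $a+\eta G$ with respect to $\eta G$ differs from one by at most
$$\Lambda=e^{C(1+|G|)/\sqrt n}-1.$$
On $\{|G|\le n^{1/3}\}$ we have $\Lambda=o(1)$. On the other hand, (4.10) gives
$$\mathbb E\big[\Lambda\Psi(w+\eta G);\,|G|>n^{1/3}\big]\le e^{CL\sqrt n-n^{2/3}/3}\,\Psi(w),\qquad\mathbb E\Psi(w+\eta G)\ge e^{-CL\sqrt n}\,\Psi(w).$$
Consequently,
$$\mathbb E[\Lambda\Psi(w+\eta G)]=o(1)\,\mathbb E\Psi(w+\eta G). \tag{4.11}$$
In particular,
$$\partial_+F(\mathbf y,w+a)=(1+o(1))\,\partial_+F(\mathbf y,w),\qquad b_i(w+a)=(1+o(1))\,b_i(w). \tag{4.12}$$

By (4.4), every bounded nondecreasing $u$ satisfies $R|u-Ru|\le4C_0\langle\ell,u\rangle$ when $n$ is large. Apply this to $u=f_i^0(\cdot\,;w+\eta G)$ and use (4.11). We obtain
$$R|\widetilde f_i(\cdot\,;w)|\le4C_0b_i(w),\qquad\int\sup_a|\widetilde f_i(x;w+a)-\widetilde f_i(x;w)|\,R(dx)=o(1)\,b_i(w). \tag{4.13}$$
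The first bound and the assumption on $R$ also give
$$R\big(\ell\widetilde f_i(\cdot\,;w)\big)=(1+o(1))\,b_i(w). \tag{4.14}$$
The same estimates hold for $F^*$. All the errors are relative, so they remain useful when $f$ and $f^*$ are indicators of rare events.

- Interpolation.

We combine Gaussian interpolation with the resampling interpolation familiar from proofs of Harris's inequality (see [9]). Let the pairs $(U_i,U_i^*)$ be independent. With probability $\tau$, a pair consists of one draw from $R$ repeated twice; otherwise it consists of two independent draws. Independently of these pairs, let $(\xi,\xi^*)$ be jointly normal with equal marginals and correlation $\tau$. Form $W^*$ from $(U^*,\xi^*)$, and put
$$\Phi(\tau)=\mathbb E[F(U,W)F^*(U^*,W^*)],\qquad\Gamma=\mathbb E[\partial_+F(U,W)\,\partial_+F^*(U^*,W^*)]\ge0.$$
The covariance in (4.7) equals $\Phi(1)-\Phi(0)$, and
$$\Phi'(\tau)=(1-3\varepsilon)\,\mathbb E[\partial_-F\,\partial_-F^*]+\sum_{i=1}^n\mathbb E\,V_i. \tag{4.15}$$
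Here $V_i$ is the covariance of $F$ and $F^*$ when $U_i=U_i^*=x$ is drawn from $R$ and all other variables are frozen. By (4.9), the first term in (4.15) is at most $(1-3\varepsilon)\Gamma$.

Let $i\in A$. Let $w$ and $w^*$ be the values of $W$ and $W^*$ with the $i$th summand omitted. Setting $U_i=U_i^*=x$ shifts both by $a(x)=-n^{-1/2}\ell(x)(1,1)$. By (4.12) and the mean value theorem, uniformly in $x$,
$$\overline F_i(w+a(x))=\overline F_i(w)-n^{-1/2}(\ell(x)+o(1))\,\partial_+\overline F_i(w),$$
$$F^*(w^*+a(x))=F^*(w^*)-n^{-1/2}(\ell(x)+o(1))\,\partial_+F^*(w^*).$$
Use these expansions with (4.8), (4.13), (4.14) and $R\ell^2=1+o(1)$. The result is
$$V_i=\frac{1+o(1)}n\,\partial_+\overline F_i(w)\,\partial_+F^*(w^*)-\frac{1-\varepsilon+o(1)}{\sqrt n}\,b_i(w)\,\partial_+F^*(w^*).$$

Since $U_i$ is independent of the frozen variables, we may replace $\overline F_i$ by $F$ when taking expectations. By (4.12), we may then replace $w,w^*$ by $W,W^*$ at the cost of factors $1+o(1)$. Summing over $i$ and using (4.9) gives
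$$\sum_{i\in A}\mathbb E\,V_i\le\Big(\frac{|A|}n-(1-\varepsilon)+o(1)\Big)\Gamma.$$
The same bound holds for $B$. Hence, for large $n$,
$$\Phi'(\tau)\le\big(1-3\varepsilon+1-2(1-\varepsilon)+o(1)\big)\Gamma=(-\varepsilon+o(1))\Gamma\le0.$$
This proves (4.7). □

We can now show that an entire NA sample may be no more informative than one normal observation with precision close to $N(s)^2$.

**Theorem 4.1.** *Assume C. Let $(P_\theta)$ be a regular path with score $s\ne0$, and let $I>N(s)^2$ and $T<\infty$. For all large $n$, there are exchangeable laws $\mathbb Q_{n,t}\in\mathcal N_n(P_{t/\sqrt n})$, $|t|\le T$, and a Markov kernel $\mathsf M_n$ that does not depend on $t$, such that*
$$\sup_{|t|\le T}\big\|\mathbb Q_{n,t}-\mathsf M_n\,\mathrm{Normal}(t,1/I)\big\|_{TV}\longrightarrow0.$$

**Proof of Theorem 4.1:** Choose $I'$ and $\varepsilon>0$ with $N(s)^2<I'<(1-3\varepsilon)I$.

- Decomposition of the score.

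As $P$ is not a point mass, $\ell_0\ne0$. By continuity, there are $c_\pm>0$ for which the bounded functions
$$\ell_\pm=\Pi(\pm s)+c_\pm\ell_0$$
both have squared norm $I'$. By (3.1) and Condition C,
$$\langle\ell_\pm\mp s,u\rangle\ge c_\pm P|u-Pu|$$
for every bounded nondecreasing $u$. In particular, $c=\|\ell_++\ell_-\|/2$ is positive. Define
$$\alpha_1=\frac{\ell_-+s}{2c},\qquad\alpha_2=\frac{\ell_+-s}{2c},\qquad s_0=\frac{\ell_+-\ell_-}{2(1-\varepsilon)}.$$
Then (4.4) holds, and
$$s=(1-\varepsilon)s_0+c(\alpha_1-\alpha_2),\qquad\langle s_0,\ell\rangle=0. \tag{4.16}$$
The parallelogram identity gives
$$I_0:=\|s_0\|^2+\frac{c^2}{1-3\varepsilon}\le\frac{\|\ell_+-\ell_-\|^2+\|\ell_++\ell_-\|^2}{4(1-3\varepsilon)}=\frac{I'}{1-3\varepsilon}<I. \tag{4.17}$$

- Construction of the sample.

Apply Lemma 4.3 with $R=R_t=(1+ts_0/\sqrt n)P$ and $\mathbb E\xi=ct$. Then $\mathbb EW=(ct,-ct)$, and each moment of $W$ is bounded uniformly in $n$ and $|t|\le T$. By (4.5) and (4.16), the marginal density of the resulting NA law with respect to $P$ is
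$$q_t=1+\frac{(1-\varepsilon)ts_0+\sum_k\mathbb E\chi(W_k+\eta G_k)\,\alpha_k}{\sqrt n}=1+\frac{ts}{\sqrt n}+o(n^{-1/2}),$$
in the supremum norm and uniformly in $|t|\le T$.

We now make the marginal exact. Let $p_t=dP_{t/\sqrt n}/dP$, and choose positive numbers $\pi_n\to0$ with $\pi_n\ge\sqrt n\sup_{|t|\le T}\|p_t-q_t\|_\infty$. Independently and with probability $\pi_n$, replace each observation by a fresh draw from the density
$$q_t+(p_t-q_t)/\pi_n=1+O(n^{-1/2}).$$
This kernel is monotone, and the new marginal density is $p_t$. Call the resulting law $\mathbb Q_{n,t}$.

- Reduction to one normal observation.

If the replacements are drawn from $P$ instead, the law changes by at most $n\pi_nO(n^{-1})=o(1)$ in Kullback-Leibler divergence. After this change, the sample is generated from $(U,\xi)$ by a kernel that does not depend on $t$.

It remains to apply Le Cam's usual coupling argument. Under $P^{\otimes n}$, couple $U$ with a variable $\Delta$ of law $\mathrm{Normal}(0,\|s_0\|^2)$, so that $n^{-1/2}\sum_is_0(U_i)-\Delta\to0$ in probability. The difference between the likelihood ratios
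$$\prod_i\big(1+ts_0(U_i)/\sqrt n\big)\quad\text{and}\quad\exp\big(t\Delta-t^2\|s_0\|^2/2\big)$$
tends to zero in probability, uniformly in $|t|\le T$. Both are bounded in $L^2$, so the convergence also holds in $L^1$. Thus the conditional law of $U$ given $\Delta$ maps $\mathrm{Normal}(t\|s_0\|^2,\|s_0\|^2)$ to $R_t^{\otimes n}$, up to $o(1)$ in total variation.

Finally, $(\Delta,\xi)$ forms a Gaussian shift experiment with information $I_0<I$. By sufficiency, it can be simulated from $\mathrm{Normal}(t,1/I)$ without knowing $t$. □

**Remark 4.1.** When $D=1$, Theorem 4.1 extends to every path that is differentiable in quadratic mean. Partition the line into finitely many intervals of positive $P$-mass, and let $\bar s$ be the conditional mean of $s$ on this partition. The interval index follows a regular path with score $\bar s$, whose $N$-norm is at most $N(s)$. Apply the theorem to the indices, and then draw each observation independently from $P_{t/\sqrt n}$ conditioned on its interval. This kernel is monotone. By subadditivity of the squared Hellinger distance, using $P$ in the last step changes the law by at most $T\|s-\bar s\|+o(1)$ in total variation. Now refine the partition sufficiently slowly with $n$.

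## 5. EFFICIENT ESTIMATION

We first show that Lemma 3.2 is asymptotically exact for every function.

**Theorem 5.1.** *Assume C. For every $\varphi\in L^2(P)$,*
$$\lim_{n\to\infty}\ \sup_{\mathbb Q\in\mathcal N_n(P)}\ \frac1n\mathrm{Var}_{\mathbb Q}\sum_{i=1}^n\varphi(Z_i)=J(\varphi)^2\in[0,\infty].$$
*The same holds if the supremum is restricted to exchangeable laws.*

**Proof of Theorem 5.1:** By Lemma 3.2, only the lower bound is needed. Assume $P\varphi=0$. For a bounded nonzero $s\in L_0^2$, take the law $\mathbb Q_{n,0}$ constructed above for the path $(1+\theta s)P$. Put
$$\Sigma_n=n^{-1/2}\sum_i\varphi(Z_i),\qquad\Theta=n^{-1/2}\sum_is_0(U_i)+\frac{c\,\xi}{1-3\varepsilon}.$$
The variable $\Theta$ has variance $I_0<I$ and is uncorrelated with $S$. Up to an additive constant,
$$\frac{\mathbb E(\Sigma_n\mid U,\xi)}{1-\pi_n}=\frac{1-\varepsilon}{\sqrt n}\sum_i\varphi(U_i)+\sum_k\langle\alpha_k,\varphi\rangle\,\mathbb E\big(\chi(W_k+\eta G_k)\mid W\big).$$
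By (4.5) and (4.16),
$$\mathrm{Cov}(\Sigma_n,\Theta)\longrightarrow(1-\varepsilon)\langle s_0,\varphi\rangle+c\langle\alpha_1-\alpha_2,\varphi\rangle=\langle s,\varphi\rangle.$$
The Cauchy-Schwarz inequality gives $\liminf\mathrm{Var}\,\Sigma_n\ge\langle s,\varphi\rangle^2/I$. Let $I$ decrease to $N(s)^2$, and apply Lemma 3.1 to the space of all bounded centered functions. □

Concatenating independent copies of a long block shows that $J(\varphi)^2$ is also the supremum of the asymptotic variances of infinite NA sequences with marginal $P$.

Suppose that $P$ has a positive density on an interval of the line and that $\varphi$ is right-continuous with locally bounded variation. Every decomposition of $\varphi$ then arises from the Jordan decomposition by adding the same nondecreasing function to both parts. By Chebyshev's covariance inequality, this cannot decrease either variance, so the Jordan decomposition attains $J$. For example, the indicator of the interval between the quantiles of orders $a<b$ has
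$$J=\sqrt{a(1-a)}+\sqrt{b(1-b)}.$$
The number of observations in the middle third can therefore have variance $(8/9+o(1))n$, four times the binomial value.

**Remark 5.1.** Condition C cannot be dropped. Let $P$ be uniform on the chain $(0,0),(1,1),(2,2)$ together with the incomparable point $z_*=(-1,3)$. Let $\varphi$ take the values $-1,2,-1,0$ at these points. Then $J(\varphi)^2=6$. For the uniform law $P'$ on the chain, $\varphi$ has variance $2$ and $J(\varphi)^2=8$.

On the support, every function of the indicators $1\{Z_j=z_*\}$ is both nondecreasing and nonincreasing. Negative association therefore makes $(Z_i)_{i\in A}$ independent of the indicators with $j\notin A$. Condition on the event that $z_*$ never occurs. The marginals become $P'$. For centered functions vanishing at $z_*$, the covariances between distinct observations are multiplied by $(4/3)^2$. The proof of Lemma 3.2 thus applies to the conditional law, and for the original law it yields
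$$\frac1n\mathrm{Var}\sum_i\varphi(Z_i)\le\frac34\cdot2+\frac9{16}(8-2)=\frac{39}8<6.$$

We turn to arbitrary estimators. Consider a model containing $P$, together with a collection of regular paths in it whose scores form a linear space $\mathcal T$. Let $\vartheta$ be a real parameter. Assume that there is a $\varphi\in L_0^2$ such that, along each path,
$$\vartheta(P_\theta)=\vartheta(P)+\theta\langle\varphi,s\rangle+o(\theta).$$
The elements of $\varphi+\mathcal T^\perp$ are the *influence functions*. The one of least norm is denoted by $\varphi_{\rm eff}$, and $\|\varphi_{\rm eff}\|^2$ is the efficiency bound for independent data [18, Chapter 25]. Put
$$J_*=\min\{J(\varphi'):\ \varphi'\in\varphi+\mathcal T^\perp\}.$$
For a loss $\mathcal L$, the local risk of an estimator sequence is
$$\mathcal R_{\mathcal L}(\widehat\vartheta)=\sup_{(P_\theta)}\ \sup_{T<\infty}\ \liminf_{n\to\infty}\ \sup_{|t|\le T}\ \sup_{\mathbb Q\in\mathcal N_n(P_{t/\sqrt n})}\mathbb E_{\mathbb Q}\,\mathcal L\Big(\sqrt n\big[\widehat\vartheta_n-\vartheta(P_{t/\sqrt n})\big]\Big).$$

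**Theorem 5.2.** *Assume C.*

*(1) For $\mathcal L(x)=x^2$,*
$$\min_{\widehat\vartheta}\mathcal R_{\mathcal L}(\widehat\vartheta)=J_*^2.$$
*If $J_*<\infty$ and $\varphi_*$ is a minimizing influence function, then $\vartheta(P)+n^{-1}\sum_i\varphi_*(Z_i)$ attains this value, even with $\limsup$ in place of $\liminf$.*

*(2) If no influence function belongs to $\mathcal M-\mathcal M$, then $\mathcal R_{\mathcal L}(\widehat\vartheta)=1$ for every estimator and every loss $\mathcal L(x)=1\{|x|>M\}$.*

*(3) We have $J_*\ge\|\varphi_{\rm eff}\|$, with equality if and only if $\varphi_{\rm eff}$ or $-\varphi_{\rm eff}$ belongs to $\mathcal M$.*

**Proof of Theorem 5.2:**

- Lower bounds.

Let $\mathcal L$ be a bounded, Lipschitz, nondecreasing function of $|x|$. Fix a path with $\langle\varphi,s\rangle\ne0$, and let $I>N(s)^2$. By Theorem 4.1, the risk over $|t|\le T$ is asymptotically at least the minimax risk for estimating $t\langle\varphi,s\rangle$ from one $\mathrm{Normal}(t,1/I)$ observation, with $|t|\le T$.

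As $T\to\infty$, the latter risk tends to $\mathbb E\mathcal L(\langle\varphi,s\rangle\zeta/\sqrt I)$, where $\zeta$ is standard normal. This is the classical minimax theorem for a normal mean; see [18, Chapter 8]. Optimizing over $I$ and $s$ by Lemma 3.1, we obtain
$$\mathcal R_{\mathcal L}(\widehat\vartheta)\ge\mathbb E\mathcal L(\sigma\zeta)\quad\text{for every }0\le\sigma<J_*.$$
For the lower bound in (1), take $\mathcal L(x)=x^2\wedge M$ and let $M\to\infty$. For (2), where $J_*=\infty$, take $\mathcal L(x)=(|x|-M)_+\wedge1$ and let $\sigma\to\infty$.

- Upper bound.

Along each path, the stated estimator has bias $o(n^{-1/2})$, uniformly in $|t|\le T$. By Lemma 3.2, applied under $P_{t/\sqrt n}$, its variance is at most
$$\|dP_{t/\sqrt n}/dP\|_\infty\,J_*^2/n=(1+o(1))J_*^2/n.$$

- The case of equality.

Assume $J_*<\infty$, and write $\varphi_*=u-v$ with $J_*=\|u\|+\|v\|$. Then $J_*\ge\|\varphi_*\|\ge\|\varphi_{\rm eff}\|$. Equality throughout forces $\varphi_*=\varphi_{\rm eff}$, and it forces $u$ and $-v$ to lie on a common ray. Hence $\varphi_{\rm eff}$ is a nonnegative multiple of $u$ or of $-v$. The converse is immediate. □

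For the parameter of a single path, (1) gives the bound $1/N(s)^2$. It is attained by replacing the score with its best monotone approximation, whether increasing or decreasing.

## 6. BIASED REGRESSION AND WAVELET ESTIMATION

Let $\phi$ be a sufficiently regular Daubechies scaling function, and put $\phi_{j,k}(x)=2^{j/2}\phi(2^jx-k)$. If $\phi_{j,k}$ is supported in $(0,1)$, the coefficient $\int r^{(d)}\phi_{j,k}$ has the form
$$\vartheta=\int_0^1\kappa(x)r(x)\,dx, \tag{6.1}$$
with $\kappa=(-1)^d\phi_{j,k}^{(d)}$. The same is true of the detail coefficients.

**Theorem 6.1.** *Assume B1 and B2, and let $\kappa$ be any bounded function. For NA data in the model (1.1)-(1.2), the local asymptotic minimax quadratic risk for (6.1) is $J_*^2$, where*
$$J_*=\min\left\{J\left(\frac{\mu}{\omega(x,y)}\Big[\frac{\rho(y)\kappa(x)}{h(x)}-m(x)\Big]\right):\ m\in L^2[0,1],\ \int_0^1mh=\vartheta\right\}.$$

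**Proof of Theorem 6.1:** Use the paths $g_\theta=(1+\theta e)g$, where $e$ is bounded and $\int e(x,y)g(x,y)\,dy=0$ for almost every $x$. They preserve $h$. They induce regular paths of observed laws with scores $e-Pe$, and these exhaust the regular scores of the model.

The derivative of $\vartheta$ along such a path is $\iint\rho\kappa eg/h$. Each function in the statement is centered under $P$ and has this inner product with $e-Pe$, so it is an influence function.

Conversely, let $\psi\in L_0^2$ be orthogonal to all scores. Then $\iint\omega\psi eg=0$ for every admissible $e$, so $\omega\psi$ is a function of $x$ alone. Hence there are no other influence functions, and Theorem 5.2 applies. □

**Remark 6.1.** Lemma 4.1 of [10] asserts a mean squared error $\lesssim2^{2jd}/n$ for the coefficient $\int r^{(d)}\phi_{j,k}$. No estimator achieves this uniformly, even under the monotonicity assumptions made there.

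To see this, take $\omega=h=1$, $\rho=\mathrm{sign}$, $k=2^{j-1}$, and $P$ uniform on $[0,1]\times[-1,1]$. Let $q$ be smooth and compactly supported, with $\int q\phi^{(d)}\ne0$. Consider the path $(1+\theta s)P$, where
$$s(x,y)=\mathrm{sign}(y)\,q(2^jx-k).$$
Its regression function is $\theta q(2^jx-k)$, so Conditions A1-A5 of [10] hold for large $j$ and small $\theta$. The derivative of the coefficient along the path has order $2^{j(d-1/2)}$.

For nondecreasing $u$ and $x\in[1/4,3/4]$, we have $|u(x,y)|\le4\int_0^1|u(x',y)|\,dx'$. Hence $N(s)\lesssim2^{-j}$. For each large fixed $j$, Theorem 5.2 now gives an asymptotic risk $\gtrsim2^{j(2d+1)}/n$, with a constant independent of $j$. The missing factor $2^j$ is lost in [10, (4.9)], because the monotone parts of $\phi^{(d)}$ are not compactly supported.

Finally, we examine the role of the weight in estimating $r^{(d)}$ itself, at the point $x_0=1/2$. Let $\mathcal P_\beta(H)$ be the set of laws (1.1) on $[0,1]\times[-2,2]$, with given $\omega$ and $h$, for which $r$ belongs to the Hölder ball of order $\beta+d$ and radius $H$. With $P_n$ the empirical measure, the linear wavelet estimator of [2] and [10] is
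$$\widehat r^{(d)}_n(x_0)=\widehat\mu_nP_n\Big(\frac{\rho\,\kappa_j}{\omega h}\Big),\qquad\widehat\mu_n=\frac1{P_n(1/\omega)},\qquad\kappa_j=(-1)^d\sum_k\phi_{j,k}(x_0)\phi_{j,k}^{(d)}.$$

**Theorem 6.2.** *Let $\beta,H>0$ and $0<\gamma<1$. Assume B1, with $\omega$ and $h$ Hölder of order $\gamma$ and $\rho$ nondecreasing. If $2^j\sim n^{\gamma/(2(\beta+d+\gamma))}$, then*
$$\sup_{P\in\mathcal P_\beta(H)}\ \sup_{\mathbb Q\in\mathcal N_n(P)}\mathbb E_{\mathbb Q}\big|\widehat r_n^{(d)}(x_0)-r^{(d)}(x_0)\big|^2\lesssim n^{-\frac{\gamma\beta}{\beta+d+\gamma}}.$$
*For $h=1$, $\rho=\mathrm{sign}$ and a suitable fixed weight $\omega$ of this kind, the reverse inequality holds for every estimator.*

**Proof of Theorem 6.2:** Put $b=2^{-j}$ and $\tau=(b\sqrt n)^{-1}$. Then $\tau\to0$ and $\tau^\gamma\sim b^{\beta+d}$.

- Upper bound.

The standard approximation property of wavelet projections [6] gives $|\int\kappa_jr-r^{(d)}(x_0)|\lesssim b^\beta$. With $v=1/(\omega h)$,
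$$\widehat r_n^{(d)}(x_0)-\int\kappa_jr=\widehat\mu_n(P_n-P)(\rho\kappa_jv)+\Big(\frac{\widehat\mu_n}\mu-1\Big)\int\kappa_jr. \tag{6.2}$$
The function $\kappa_j$ is supported in an interval $E$ of length $O(b)$. Its supremum and total variation are $O(b^{-d-1})$.

Mollification gives a function $v_\tau$ with $|v-v_\tau|\lesssim\tau^\gamma$ and Lipschitz constant $O(\tau^{\gamma-1})$. Adding and subtracting a multiple of $x+y+3$ writes $v_\tau$, on the rectangle, as a difference of nonnegative nondecreasing functions of size $O(\tau^{\gamma-1})$. Products of nonnegative nondecreasing functions are nondecreasing. Hence $J(\rho\kappa_jv_\tau)\lesssim b^{-d-1}\tau^{\gamma-1}$.

The remainder $\rho\kappa_j(v-v_\tau)$ is bounded by a multiple of $b^{-d-1}\tau^\gamma1_E(x)$, and $J(1_E)\le1$. By Lemma 3.2,
$$\|(P_n-P)(\rho\kappa_jv)\|_{L^2(\mathbb Q)}\lesssim b^{-d-1}\big[\tau^{\gamma-1}n^{-1/2}+\tau^\gamma(b+n^{-1/2})\big]\lesssim b^{-d}\tau^\gamma\sim b^\beta.$$
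Mollifying at scale $n^{-1/2}$ gives, in the same way, $\|(P_n-P)(1/\omega)\|_{L^2(\mathbb Q)}\lesssim n^{-\gamma/2}\lesssim b^\beta$. Since $\widehat\mu_n\sim1$ and $|\int\kappa_jr|\lesssim1$, the upper bound follows from (6.2).

- Lower bound.

Define the weight by the Weierstrass series
$$\frac1{\omega(x,y)}=1+c_\gamma\sum_{l\ge1}2^{-l\gamma}\cos(2\pi2^ly),$$
where $c_\gamma>0$ is small enough that the right side lies in $[1/2,3/2]$. This weight is even in $y$ and Hölder of order $\gamma$.

Let $P$ be uniform on $[0,1]\times[-2,2]$. Take a smooth $q$ supported in $[-1,1]$, with $|q|\le1$ and $q^{(d)}(0)\ne0$. Let $l$ be the least integer with $2^{-l}\le\tau$, and put
$$e(x,y)=q\Big(\frac{x-x_0}b\Big)\,\mathrm{sign}(y)\cos(2\pi2^ly)\,1\{|y|\le1\}.$$
Since $e$ is odd in $y$, the law $P_\theta=(1+\theta e)P$ has the form (1.1) with $\mu=1$ and $h=1$. Its regression function is
$$r_\theta(x)=\frac{\theta c_\gamma}4\,2^{-l\gamma}\,q\Big(\frac{x-x_0}b\Big).$$
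Thus $P_\theta\in\mathcal P_\beta(H)$ for $|\theta|\le c$, where $0<c\le1/16$ is a sufficiently small constant.

Let $E_+=[3/4,1]\times[1,2]$ and $E_-=[0,1/4]\times[-2,-1]$, and set
$$\lambda=\frac{(1_{E_+}-1_{E_-})P}{2\sqrt n},\qquad K^z=P_{c\tanh z}.$$
Condition (4.1) holds because $e$ vanishes almost everywhere on $E_\pm$. For a bounded nondecreasing $u$, put $\delta(u)=u(3/4,1)-u(1/4,-1)$. When $b\le1/4$, integration by parts in $y$ gives
$$|\langle e,u\rangle|\le\frac{b\,2^{-l}}2\,\delta(u)\le\frac{\delta(u)}{2\sqrt n},\qquad\text{while}\qquad\lambda(u)\ge\frac{\delta(u)}{32\sqrt n}.$$
Hence (4.3) holds.

Apply Lemma 4.2 with $G$ of law $\mathrm{Normal}(\pm1,1)$. We obtain $\mathbb Q_\pm\in\mathcal N_n(P_{\pm\theta})$, where $\theta=c\,\mathbb E\tanh(1+\zeta)>0$ does not depend on $n$. By Lemma 4.1, these laws are the images of the two normal laws under one Markov kernel. Their total variation distance is therefore bounded away from one. On the other hand,
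$$|r_\theta^{(d)}(x_0)-r_{-\theta}^{(d)}(x_0)|\sim\tau^\gamma b^{-d}\sim b^\beta.$$
Le Cam's two-point inequality gives the lower bound. □

For independent data, the same estimator attains the rate $n^{-\beta/(2\beta+2d+1)}$ at the usual resolution level, for every weight $\omega\sim1$. Under negative association, the exponent can stay below $\gamma/2$ however smooth $r$ is. Taking $b=1/4$ in the lower bound gives the same obstruction $n^{-\gamma/2}$ in every $L^p$ norm and over every Besov ball. Some assumption on the shape or regularity of $\omega$ is thus indispensable, even though $\omega$ is known.

## 7. CONCLUDING REMARKS

For a differentiable real parameter, the best local procedure under negative association is to choose an influence function with the least value of $J$ and average it. The bound obtained from its two monotone parts cannot be improved by any estimator. This gives an exact criterion for when an efficiency result for independent data extends to all NA samples: the efficient influence function must be monotone.

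These are worst-case statements. The least favourable laws in Theorem 4.1 depend on $n$, and particular NA designs may allow much smaller errors. As in the classical local theory, the optimal influence function may depend on the central law $P$. We have not treated its data-driven choice, vector parameters, or the subclass of strictly stationary NA sequences.
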